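\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{mathtools,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ones}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}[1]{\Vert #1\Vert_{\mathrm{osc}}}
\newcommand{\sym}{\mathrm{sym}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Annealed Sinkhorn and its Regularization Path:\\ tracking error, exponential lower bound and reheating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annealed Sinkhorn runs Sinkhorn's iterations while raising the inverse temperature $\beta_t$. Chizat (2024) argued that its iterates follow the solutions of relaxed optimal transport problems with relaxation parameter $\alpha_t=\beta_t-\beta_{t-1}$. This suggests that one run could deliver the whole regularization path. We determine how far this is true. For concave schedules, we show that the worst-case suboptimality of the $t$-th iterate in the relaxed problem is of order $(\beta_t/t-\alpha_t)^2$, up to an additive $O(t^{-1}\log m)$, where $m$ is the number of source points. Our main result is that, in the worst case, the best nondecreasing schedule needs
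$\eps^{-1}\log(m)\big(\Theta(1)/(N\sqrt\eps)\big)^{N-1}$
iterations to reach $N$ given points of the path with accuracy $\eps$. Each additional point thus \emph{multiplies} the cost, and the whole path takes $\exp(\Theta(1/\sqrt\eps))$ iterations, although any one of its points takes $\tilde O(1/\eps)$. The lower bound allows schedules that are not concave, are tailored to the instance, and visit the points in any order. It disappears if reheating is permitted. We prove the same exponential law for Symmetric Sinkhorn and unbalanced optimal transport.
\end{abstract}

\section{Introduction}
Let $p\in\RR^m$ and $q\in\RR^n$ be probability vectors with positive entries, with $m\geq2$, and let $c\in[0,1]^{m\times n}$ be a cost matrix. The \emph{relaxed} optimal transport (OT) problem with parameter $\alpha>0$ replaces the first marginal constraint of OT by a penalty:
\begin{equation}\label{eq:relaxed}
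\min_{\pi\in\Gamma(\ast,q)}F_\alpha(\pi),\qquad F_\alpha(\pi)\coloneqq\alpha\langle c,\pi\rangle+\KL(\pi\ones|p),
\end{equation}
where $\Gamma(\ast,q)=\{\pi\in\RR_+^{m\times n}:\pi^\top\ones=q\}$. This is a form of unbalanced OT \citep{liero}, and OT is recovered as $\alpha\to0$. A good value of $\alpha$ is seldom known beforehand, so one is interested in the \emph{regularization path}, the family of solutions obtained as $\alpha$ varies. We write $\gap_\alpha(\pi)=F_\alpha(\pi)-\min F_\alpha$ and call $\pi$ an \emph{$\eps$-solution at $\alpha$} if $\gap_\alpha(\pi)\leq\eps$.

\paragraph{Annealed Sinkhorn} Given a positive schedule $(\beta_t)_{t\geq0}$, this algorithm starts from $b_0=\ones$ and computes, for $t\geq1$,
\begin{equation}\label{eq:AS}
a_t=p\oslash(e^{-\beta_{t-1}c}\,b_{t-1}),\quad b_t=q\oslash((e^{-\beta_tc})^\top a_t),\quad \pi_t=\diag(a_t)e^{-\beta_tc}\diag(b_t).
\end{equation}
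Problem~\eqref{eq:relaxed} does not appear in these iterations. Yet \citet[Thm.~2.1]{chizat} proved that if the increments $\alpha_t=\beta_t-\beta_{t-1}$ decrease to some $\alpha>0$, then the accumulation points of $(\pi_t)$ solve it. He further proposed to model $\pi_t$, at each finite $t$, by the solution $\pi_t^{\mathrm{reg}}$ of an entropic version of~\eqref{eq:relaxed} with $\alpha=\alpha_t$. His predictions for the best schedules and his debiasing method rest on this model. In Section~5 of the same paper, he suggests using the symmetric version of~\eqref{eq:AS} to obtain an approximate path of unbalanced OT solutions in one run.

The model is supported by experiments and by a comparison with a second proxy. For the iterates themselves, the mirror descent analysis of \citet[Lem.~2.2]{chizat} bounds $\gap_{\alpha_t}(\pi_t)$ linearly in $\beta_t/t-\alpha_t$, and we know of no lower bound. Later work has concentrated on variants that aim at balanced OT, by preserving the dual potentials \citep{lipinski} or by adding momentum \citep{chin}.

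\paragraph{Computing regularization paths} Generalized Sinkhorn iterations solve a single unbalanced problem in $\tilde O(1/\eps)$ iterations \citep{pham}. Exact path-following is available for quadratic penalties \citep{chapel}. For approximate paths, $O(1/\sqrt\eps)$ values of the parameter suffice in broad generality \citep{giesen,mairal}, so one would expect a total cost polynomial in $1/\eps$. The idea that one optimization trajectory can replace a whole path is familiar from gradient descent and ridge regression \citep{suggala,ali}. What is particular to Annealed Sinkhorn is that the trajectory can be steered through the schedule. We ask what the best possible steering achieves.

\paragraph{Contributions} We answer this question with matching upper and lower bounds.
\begin{itemize}
\item In Section~\ref{sec:tracking}, we find the worst-case tracking error of each concave schedule (Thm.~\ref{thm:tracking}). It is quadratic in $\beta_t/t-\alpha_t$, and a $2\times2$ example shows that this cannot be improved.
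\item In Section~\ref{sec:cost}, we find the number of iterations that nondecreasing schedules need to reach $N$ points of the path (Thm.~\ref{thm:cost}). It is $\Theta(\eps^{-(N+1)/2}\log m)$ for fixed $N\ge2$, and $\log(m)\exp(\Theta(1/\sqrt\eps))$ for the whole path.
\item In Section~\ref{sec:reheating}, we observe that schedules which may decrease compute the path in $O(\eps^{-3/2}\log m)$ iterations. Cooling and reheating are therefore exponentially separated.
\item In Section~\ref{sec:sym}, we prove the law $\exp(\Theta(1/\sqrt\eps))$ for Symmetric Sinkhorn, by a different construction (Thm.~\ref{thm:sym}).
\end{itemize}

\subsection{Notation}
The operations $\odot$, $\oslash$, $\exp$ and $\log$ are entrywise, and $(u\oplus v)_{ij}=u_i+v_j$. We set $\osc{u}=\max u-\min u$ and $\sigma(x)=1/(1+e^{-x})$. The divergence $\KL(r|r')=\sum_ir_i\log(r_i/r_i')$ is only applied to probability vectors or matrices. For those, we use without mention Pinsker's inequality $\Vert r-r'\Vert_1^2\leq2\KL(r|r')$ and the bound $|\langle u,r-r'\rangle|\leq\frac12\osc u\Vert r-r'\Vert_1$. For the iterates~\eqref{eq:AS}, we write $r_t=\pi_t\ones$ and $\varphi_t=\log(a_t\oslash p)$, so that
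\begin{equation}\label{eq:sum}
\varphi_{t+1}=S_{\beta_t}(\varphi_t)\coloneqq\varphi_t+\log(p\oslash r_t),\qquad t\geq1.
\end{equation}
All solutions of~\eqref{eq:relaxed} share the same first marginal, denoted by $r^\alpha$. App.~\ref{app} collects the standard facts that we need.

\section{Tracking error of Annealed Sinkhorn}\label{sec:tracking}
A schedule is \emph{concave} if $(\alpha_t)$ is nonnegative and nonincreasing. Its \emph{lag} is the excess of its average slope over its current slope,
$$
\delta_t\coloneqq\beta_t/t-\alpha_t>0 .
$$

\begin{theorem}[Sharp tracking error]\label{thm:tracking}
Consider a positive concave schedule and a time $T\geq6$ with $\alpha_T>0$.
\begin{itemize}
\item[(i)] For every problem, $\displaystyle\gap_{\alpha_T}(\pi_T)\leq256\,\delta_T^2+\frac{24\log m}{T}$.
\item[(ii)] If $4/\sqrt T\leq\delta_T\leq1$, there is a $2\times2$ problem with $\Vert r_T-r^{\alpha_T}\Vert_1\geq\delta_T/6$, and hence $\gap_{\alpha_T}(\pi_T)\geq\delta_T^2/72$.
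\end{itemize}
\end{theorem}

The entropic proxy $\pi_t^{\mathrm{reg}}$ of \citet{chizat} minimizes $F_{\alpha_t}+\frac{\alpha_t}{\beta_t}\KL(\cdot|\pi^{\mathrm{ref}})$, where $\pi^{\mathrm{ref}}$ is uniform. Its gap is therefore at most $\log(mn)/t$, and (i) together with Lem.~\ref{lem:gap} gives
$$
\Vert\pi_t\ones-\pi_t^{\mathrm{reg}}\ones\Vert_1=O\Big(\delta_t+\sqrt{\log(mn)/t}\Big).
$$
This justifies the proxy when the lag is small. For $\beta_t=\beta_0(1+t)^\kappa$ with $\frac12<\kappa<1$, however, we have $\delta_t\sim\frac{1-\kappa}\kappa\alpha_t$. By (ii), the worst-case error of the proxy at time $t$ then has the same order $\alpha_t$ as the relaxation error that it is meant to describe.

\begin{proof}[Proof of (i)]
Let $\alpha=\alpha_T$ and take $(u,s,\pi^*)$ from Lem.~\ref{lem:gap}. For $1\le k\leq T$, put $e_k=\alpha_k-\alpha$ and $d_k=\Vert r_k-r^\alpha\Vert_1$, and let $D=\max\{1,2T\delta_T\}$. The $e_k$ decrease to $e_T=0$ and $T\delta_T=\beta_0+\sum_ke_k$, so $e_k\leq D/(2k)$.

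\textbf{Comparison with an unperturbed run.} Let $\zeta_k=\log a_k-\beta_ku$. Then $\pi_k$ is obtained by scaling the columns of $\diag(e^{\zeta_k})e^{-\beta_ks}$ to $q$, and~\eqref{eq:sum} becomes
$$
\zeta_{k+1}=\hat S_k(\zeta_k)-e_{k+1}u,\qquad\hat S_k(\zeta_k)=\zeta_k+\log(r^\alpha\oslash r_k).
$$
Here $\hat S_k$ is a Sinkhorn iteration for the marginals $(r^\alpha,q)$ and the kernel $e^{-\beta_ks}$. Define $\zeta_1^\circ=\log r^\alpha$ and $\zeta^\circ_{k+1}=\hat S_k(\zeta_k^\circ)$. We have $\zeta_1-\zeta_1^\circ=\varphi_1-(\beta_0+e_1)u$, so Lem.~\ref{lem:step}(a) gives $\osc{\zeta_k-\zeta_k^\circ}\leq2\beta_0+\sum_{l\leq k}e_l\leq D$.

Consider the convex functions
$$
\Psi_k(\zeta)=\sum_jq_j\log\sum_ie^{\zeta[i]-\beta_ks_{ij}}-\langle r^\alpha,\zeta\rangle .
$$
Jensen's inequality gives $\Psi_k\circ\hat S_k\leq\Psi_k$, and $s\geq0$ gives $\Psi_{k+1}\leq\Psi_k$. Hence $\Psi_k(\zeta_k^\circ)\leq\Psi_1(\log r^\alpha)\leq\log m$. Since $\langle s,\pi^*\rangle=0$, we also have $\KL(\pi^*|\pi_k)=\Psi_k(\zeta_k)+\sum_{ij}\pi^*_{ij}\log(\pi^*_{ij}/q_j)\leq\Psi_k(\zeta_k)$. As $\nabla\Psi_k(\zeta_k)=r_k-r^\alpha$, convexity yields
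\begin{equation}\label{eq:radius}
\KL(\pi^*|\pi_k)\leq\log m+Dd_k/2 .
\end{equation}

\textbf{A monotone quantity.} Let $E_k=F_{\alpha_k}(\pi_k)-F_{\alpha_k}(\pi^*)$. By Eq.~\eqref{eq:decomp}, $2E_k\geq d_k^2-e_kd_k$. The equation $w^2-e_kw=2E_k$ thus has a largest root $W_k\geq\max\{d_k,e_k/2\}$, and $W_T^2=2\gap_\alpha(\pi_T)$. For $k\geq2$, Lem.~\ref{lem:step}(b) gives $F_{\alpha_k}(\pi_k)\leq F_{\alpha_k}(\pi_{k-1})$. Moreover, $\langle c,\pi^*-\pi_{k-1}\rangle\leq\langle u,r^\alpha-r_{k-1}\rangle\leq W_{k-1}/2$. It follows that
$$
W_k^2-e_kW_k=2E_k\leq2E_{k-1}+(e_{k-1}-e_k)W_{k-1}=W_{k-1}^2-e_kW_{k-1}.
$$
Both $W_k$ and $W_{k-1}$ lie in $[e_k/2,\infty)$, where $w\mapsto w^2-e_kw$ is increasing. Hence $W_k\leq W_{k-1}$.

\textbf{Conclusion.} We use a two-phase argument in the manner of \citet{dvurechensky}. If $W_T\leq3D/T$, then $\gap_\alpha(\pi_T)\leq5D^2/T^2$. Otherwise, let $\ell=\lfloor T/3\rfloor\geq T/4$. For $k>T-2\ell$ we have $e_k\leq W_k/2$, so Lem.~\ref{lem:step}(b) gives
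\begin{equation}\label{eq:descent}
W_k^2/4\leq E_k\leq\KL(\pi^*|\pi_{k-1})-\KL(\pi^*|\pi_k).
\end{equation}
Let $Z_k=(\KL(\pi^*|\pi_k)-\log m)/D^2$. By~\eqref{eq:radius}, $Z_k\leq\min\{1,W_k/(2D)\}$. If $Z_{T-\ell}>0$, then for $T-2\ell<k\leq T-\ell$, Eq.~\eqref{eq:descent} gives $Z_k>0$ and $Z_{k-1}\geq Z_k+Z_k^2$, whence $1/Z_k-1/Z_{k-1}\geq\frac12$. So $Z_{T-\ell}\leq2/\ell$ in any case. Summing~\eqref{eq:descent} over the last $\ell$ steps now gives $\ell W_T^2/4\leq\log m+2D^2/\ell$.

In both cases $\gap_\alpha(\pi_T)\leq8\log(m)/T+64D^2/T^2$. It remains to use $D^2\leq1+4T^2\delta_T^2$ and $64/T\leq16\log m$.
\end{proof}

\begin{proof}[Proof of (ii)]
Write $\delta=\delta_T$ and $V=\alpha_T+\delta/2$. Take $c=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $q=(\frac12,\frac12)$ and $p=(\sigma(V),\sigma(-V))$. The conditions of Lem.~\ref{lem:gap} hold with $u_1-u_2=1$, the second column being shared between the two rows. Thus $r^{\alpha_T}[1]=\sigma(\delta/2)\geq\frac12+\frac\delta9$.

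The sequence $x_t=\log(a_t[1]/a_t[2])$ satisfies $x_1=V$ and
$$
x_{t+1}=x_t+V-\sigma^{-1}(r_t[1]),\qquad r_t[1]=\tfrac12\sigma(x_t+\beta_t)+\tfrac12\sigma(x_t-\beta_t).
$$
As a function of $x_t$, the term $\sigma^{-1}(r_t[1])$ vanishes at $0$. Its derivative lies in $[0,1]$, by concavity of $y\mapsto y(1-y)$. By induction, $0\leq x_T\leq TV=\beta_T-T\delta/2$. Therefore $r_T[1]-\frac12\leq\frac12e^{-T\delta/2}\leq1/(eT\delta)\leq\delta/40$, and $\Vert r_T-r^{\alpha_T}\Vert_1\geq2\delta(\frac19-\frac1{40})\geq\delta/6$.
\end{proof}

\section{The cost of the regularization path}\label{sec:cost}

\subsection{Main result}
The identity $\beta_t/t-\beta_{t+1}/(t+1)=\delta_{t+1}/t$ shows that a schedule whose lag stays below $\sqrt\eps$ needs exponentially long to change its slope by a constant. This does not yet make the path expensive to compute. One could give up concavity, tune the schedule to the instance, leave the path between two points of interest, or assign a parameter $\alpha$ to each iterate afterwards. The following definition allows all of this.

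For a problem $(p,q,c)$ and a set $A$ of parameters, let $\mathcal T(A,\eps)$ be the least $T$ such that, for \emph{some} positive nondecreasing schedule, the list $\pi_1,\dots,\pi_T$ contains an $\eps$-solution at every $\alpha\in A$.

\begin{theorem}[Cost of $N$ points of the path]\label{thm:cost}
There is a universal constant $C$ such that the following holds whenever $2\leq N\leq1/(C\sqrt\eps)$ and $m\geq8N$.
\begin{itemize}
\item[(i)] For every problem with $m$ rows and every set $A\subset[1,2]$ of $N$ points,
$$\mathcal T(A,\eps)\leq\frac{\log m}\eps\Big(\frac C{N\sqrt\eps}\Big)^{N-1}.$$
\item[(ii)] For some problem with $m$ rows and at most $m+5N^2$ columns, and some set $A\subset[1,2]$ of $N$ points,
$$\mathcal T(A,\eps)\geq\frac{\log m}\eps\Big(\frac1{CN\sqrt\eps}\Big)^{N-1}.$$
\end{itemize}
Moreover, for small $\eps$ and $m\geq1/\sqrt\eps$, the largest value of $\mathcal T([1,2],\eps)$ over problems with $m$ rows is $\log(m)\exp(\Theta(1/\sqrt\eps))$.
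\end{theorem}

The idea behind (ii) is as follows. By~\eqref{eq:sum}, $\varphi_t$ is a running sum of residuals $\log(p\oslash r_k)$. On the path, the residual is $\alpha u$ and $\varphi_t\approx\beta_tu$ up to constants, where $u$ is the dual potential. So the sum has to be parallel to its latest term. We build an instance in which the ratio of two coordinates of the residual stays within $1\pm O(1/N)$ at the relevant times, and in which passing from any point of $A$ to any other flips such a ratio from one extreme to the other. The sum follows, to precision $\sqrt\eps$, only once the new terms outweigh all the old ones by a factor of order $1/(N\sqrt\eps)$.

A similar inertia produces the geometrically growing phases of fictitious play in the example of \citet{shapley}. The piecewise linear motion of the potentials at low temperature, which guides our construction, was described for constant schedules by \citet{wang}.

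\begin{proof}[Proof of the upper bounds]
Let $\alpha^{(1)}>\dots>\alpha^{(N)}$ be the points of $A$. Set $\eta=\sqrt\eps/100$, $t_0=0$, $t_1=\lceil100\log(m)/\eps\rceil$ and $t_{k+1}=t_k\lceil2+(\alpha^{(k)}-\alpha^{(k+1)})/\eta\rceil$. Take the concave schedule with $\beta_0=1$ and $\alpha_t=\alpha^{(k)}$ for $t_{k-1}<t\leq t_k$. For $\eps\leq\frac14$,
$$
t_k\delta_{t_k}=1+\sum_{l<k}t_l(\alpha^{(l)}-\alpha^{(l+1)})\leq1+\eta\sum_{l<k}t_{l+1}\leq3\eta t_k .
$$
By Thm.~\ref{thm:tracking}, $\pi_{t_k}$ is an $\eps$-solution at $\alpha^{(k)}$. The AM--GM inequality gives, for any $N\geq2$,
\begin{equation}\label{eq:upper}
t_N\leq t_1\Big(3+\frac{100}{(N-1)\sqrt\eps}\Big)^{N-1},
\end{equation}
which implies (i).

Now let $\alpha,\alpha'\in[1,2]$ with $|\alpha-\alpha'|\leq\sqrt\eps$. The right-hand side of Eq.~\eqref{eq:decomp} is at least $-\eps/8$ for every $\pi$, and at most $2\eps+\eps/\sqrt2$ if $\gap_\alpha(\pi)\leq\eps$. An $\eps$-solution at $\alpha$ is thus a $3\eps$-solution at $\alpha'$. Applying~\eqref{eq:upper} to a regular grid with $N=1+\lceil1/\sqrt\eps\rceil$ gives $\mathcal T([1,2],3\eps)\leq\log(m)e^{O(1/\sqrt\eps)}$.
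\end{proof}

The lower bound for the whole path is (ii) with $N=\lfloor1/(2C\sqrt\eps)\rfloor$. The rest of this section proves (ii). Throughout, $N\sqrt\eps$, and hence $\eps$, is below a sufficiently small universal constant.

\subsection{The hard instance}\label{sec:instance}

\paragraph{A code} Let $B=2^d$ with $N<B\leq2N$. Identify $1,\dots,N$ with distinct nonzero vectors of $\mathbb F_2^d$. For $\omega\in\mathbb F_2^d$, let $\theta_k^\omega\in\{0,1\}$ be the inner product of $\omega$ and $k$. By linear independence,
\begin{equation}\label{eq:code}
\text{for $k'\neq k$, the pair $(\theta^\omega_{k'},\theta_k^\omega)$ takes each of its four values for exactly $B/4$ indices $\omega$.}
\end{equation}

\paragraph{Staircases} Set $h=1/(20N)$, $\gamma=1+h$, $\eta=300\sqrt\eps$ and $L=\log(1/\eps)$. Note that $\eta/h$ is small. For $1\le k\leq N$, let
$$
y_k=\frac1{16}\Big(1+\frac k{5N}\Big),\qquad V_k=\frac3{32}\Big(1-\frac k{5N}\Big),\qquad\alpha^{(k)}=\frac{V_k}{y_k}\in[1,\tfrac32],
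$$
and let $A=\{\alpha^{(1)},\dots,\alpha^{(N)}\}$. Put $y_k^\omega=\gamma^{\theta_k^\omega}y_k$ and $V_k^\omega=\gamma^{\theta_k^\omega}V_k$. Let $z_1=0$, $z_{N+1}=\frac18$ and $z_k=(y_{k-1}+y_k)/2$ otherwise, so that $z_k<y_k^\omega<z_{k+1}$. For each $\omega$, define on $[0,\frac18)$ the function
$$
G^\omega(z)=\begin{cases}\sigma(-V_k^\omega-\eta)&\text{if }z_k\leq z<y_k^\omega,\\ \sigma(-V_k^\omega+\eta)&\text{if }y_k^\omega\leq z<z_{k+1}.\end{cases}
$$
It is nondecreasing because $V_k-\gamma V_{k+1}\geq h/4>2\eta$, and its values lie in $[\sigma(-\frac18),\sigma(-\frac1{20})]$. It is thus the distribution function of a probability measure $\mu^\omega$ on $[0,\frac18]$ with $2N+1$ atoms. The atom at $0$ has mass at least $0.46$ and the atom at $\frac18$ has mass at least $\frac12$.

\paragraph{The problem} There are $B+1$ blocks of rows and columns.
\begin{itemize}
\item Block $\omega$ has two rows $(\omega,0)$ and $(\omega,1)$, each of mass $1/(4B)$. For each atom $w$ of $\mu^\omega$ it has a column of mass $\mu^\omega(\{w\})/(2B)$, with cost $0$ to row $(\omega,0)$ and cost $w$ to row $(\omega,1)$.
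\item The last block has $M=m-2B\geq m/2$ rows and $M$ columns, all of mass $1/(2M)$. Its costs are $0$ on the diagonal and $5\eps$ elsewhere. Its role is to force a low temperature.
\end{itemize}
All costs between different blocks equal $1$. Let $x_t^\omega=\varphi_t[\omega,1]-\varphi_t[\omega,0]$. If the blocks exchanged no mass, row $(\omega,1)$ would receive the fraction $R^\omega_{\beta_t}(x_t^\omega)$ of the mass of its block, where $R^\omega_\beta(x)=\int\sigma(x-\beta w)\,d\mu^\omega(w)$. For every $z$,
\begin{equation}\label{eq:smooth}
\begin{aligned}
x\geq\beta z+L&\ \Longrightarrow\ R_\beta^\omega(x)\geq\mu^\omega([0,z])-\eps,\\
x\leq\beta z-L&\ \Longrightarrow\ R_\beta^\omega(x)\leq\mu^\omega([0,z))+\eps.
\end{aligned}
\end{equation}

\subsection{Proof of the lower bound}
Fix a nondecreasing schedule. Call $t$ a \emph{visit to $k$} if $\pi_t$ is an $\eps$-solution at $\alpha^{(k)}$, and suppose that every $k$ is visited by time $T$. Since $(x/N)^N\leq e^x$, the bound claimed in (ii) is below $e^{1/\sqrt\eps}\log M$. We may therefore assume that $T\leq e^{1/\sqrt\eps}\log M$. All times below lie in $\{1,\dots,T\}$, and we set $\bar\beta=\log(M)/(10\eps)$.

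We first check that the blocks are nearly independent at low temperature, whatever happened earlier. Let $\tilde r_t$ be the first marginal computed from $(\varphi_t,\beta_t)$ with the costs between blocks set to $+\infty$.

\begin{lemma}[Decoupling]\label{lem:decouple}
If $\beta_t\geq\bar\beta$, then $(1-\eps)\tilde r_t\leq r_t\leq\tilde r_t+\eps p$ entrywise.
\end{lemma}
\begin{proof}
Consider any $(\varphi,\beta)$ and the corresponding marginals $r$ and $\tilde r$. Column $j$ is split among the rows in proportion to the weights $p_ie^{\varphi[i]-\beta c_{ij}}$. The rows of its own block have total weight at least $e^{\min\varphi-\beta/8}/(2B)$, and any other row $i$ has weight at most $p_ie^{\max\varphi-\beta}$. Hence
\begin{equation}\label{eq:leak}
(1-\rho)\tilde r\leq r\leq\tilde r+\rho p,\qquad\rho=2Be^{\osc\varphi-7\beta/8}.
\end{equation}
Since $2Be^{-3\bar\beta/8}\le\eps$, it suffices to prove that $\osc{\varphi_t}\leq\beta_t/2$.

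Define $\psi_\beta\in\RR^m$ by letting $\psi_\beta[\omega,1]$ be the root of $R_\beta^\omega(x)=\frac12$, and setting all other entries to $0$. This root is $0$ at $\beta=0$, and its derivative in $\beta$ is a weighted average of the atoms of $\mu^\omega$. So $\osc{\psi_\beta-\psi_{\beta'}}\leq|\beta-\beta'|/8$ and $\osc{\psi_\beta}\leq\beta/8$. At $\varphi=\psi_\beta$ we have $\tilde r=p$. For $\beta\geq\beta^\circ\coloneqq\eps^{-3/4}$, Eq.~\eqref{eq:leak} then gives $\osc{S_\beta(\psi_\beta)-\psi_\beta}\leq3\rho^\circ$, where $\rho^\circ=2Be^{-3\beta^\circ/4}$.

Let $\tau\geq1$ be the first time with $\beta_\tau\geq\beta^\circ$. If $\tau>1$, then $\osc{\varphi_\tau}\leq\beta^\circ$ by Lem.~\ref{lem:step}(a). If $\tau=1$, then $\osc{\varphi_\tau}\leq\log n$, because each row of $c$ contains a zero. By nonexpansiveness, for $k\geq\tau$,
$$
\osc{\varphi_{k+1}-\psi_{\beta_{k+1}}}\leq\osc{\varphi_k-\psi_{\beta_k}}+3\rho^\circ+\alpha_{k+1}/8 .
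$$
Summing gives $\osc{\varphi_t}\leq\beta^\circ+\log n+3\rho^\circ T+\beta_t/4$. Our assumption on $T$ gives $3\rho^\circ T\leq\log M$, and $\log n\leq\log M+L$. So the first three terms add up to at most $\bar\beta/4$.
\end{proof}

Next, a visit reveals the state of most blocks.

\begin{lemma}[State at a visit]\label{lem:visit}
If $t$ is a visit to $k$, then $\beta_t\geq\bar\beta$, and $|x_t^\omega-\beta_ty_k^\omega|\leq L$ for at least $9B/10$ indices $\omega$. We call these blocks \emph{accurate} at $t$.
\end{lemma}
\begin{proof}
We first solve~\eqref{eq:relaxed} at $\alpha=\alpha^{(k)}$. Let $r^*=p$ on the last block, and let $r^*[\omega,1]=\sigma(-V_k^\omega)/(2B)$ and $r^*[\omega,0]=\sigma(V_k^\omega)/(2B)$. Define $u$ by $r^*=p\odot e^{-\alpha u}$, and put $v_j=\min_i(c_{ij}-u_i)$ and $s=c-u\oplus v$. Then $u[\omega,0]\leq0\leq u[\omega,1]$ and $u[\omega,1]-u[\omega,0]=y_k^\omega$. In particular $\Vert u\Vert_\infty\leq\frac18$, so $s\geq\frac34$ between blocks. On the last block, $s=c$.

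Let $\pi^*$ be diagonal on the last block. In block $\omega$, let it give the columns $w<y_k^\omega$ to row $(\omega,1)$ and the columns $w>y_k^\omega$ to row $(\omega,0)$. Since
\begin{equation}\label{eq:margin}
\mu^\omega([0,y_k^\omega))+\eta/5\leq\sigma(-V_k^\omega)\leq\mu^\omega([0,y_k^\omega])-\eta/5,
\end{equation}
the remaining column can be split so that $\pi^*\ones=r^*$. We have $\langle s,\pi^*\rangle=0$, so Lem.~\ref{lem:gap} gives $\langle s,\pi_t\rangle\leq\eps$ and $\Vert r_t-r^*\Vert_1\leq\sqrt{2\eps}$.

Suppose that $\beta_t<\bar\beta$. The entries of $e^{-\beta_tc}$ in the last block are then at least $M^{-1/2}$. So the diagonal entry of its $j$-th column holds at most a fraction $\sqrt M\,a_t[j]/\sum_ia_t[i]$ of that column, the sum being over the rows of the block. The diagonal thus has total mass at most $1/(2\sqrt M)\leq\frac14$. These columns have total mass $\frac12$, so $\langle s,\pi_t\rangle\geq5\eps/4$, a contradiction.

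Lem.~\ref{lem:decouple} now applies. It shows that the average over $\omega$ of $|R^\omega_{\beta_t}(x_t^\omega)-\sigma(-V_k^\omega)|$ is at most $2\sqrt{2\eps}+\eps\leq\eta/100$. By Markov's inequality, this quantity is at most $\eta/10$ for at least $9B/10$ indices. For these, the claim follows from~\eqref{eq:smooth} and~\eqref{eq:margin}.
\end{proof}

The main step is that the inverse temperature must be multiplied between any two visits.

\begin{lemma}[Inertia]\label{lem:inertia}
Let $t'\leq t''$ be visits to $k'$ and $k$ respectively, with $k'\neq k$. Then
$$\beta_{t''}\geq\frac h{400\eta}\,\beta_{t'}\qquad\text{and}\qquad t''-t'\geq\frac{\beta_{t''}}{80}.$$
\end{lemma}
\begin{proof}
We use repeatedly that $h\beta_{t'}\geq\eta\beta_{t'}\geq30/\sqrt\eps$, which is much larger than $L$.

\textbf{A priori bounds.} Let $\omega$ be accurate at $t'$. We show by induction that, for $t\geq t'$,
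\begin{equation}\label{eq:apriori}
\beta_{t'}/20\leq x_t^\omega\leq\beta_t/8+3 .
\end{equation}
This holds at $t'$. Suppose that it holds at $t$. The atoms at $0$ and $\frac18$ ensure that $R\coloneqq R^\omega_{\beta_t}(x_t^\omega)$ lies in $[0.23,0.98]$. By~\eqref{eq:sum} and Lem.~\ref{lem:decouple},
\begin{equation}\label{eq:incr}
x^\omega_{t+1}-x_t^\omega=-\sigma^{-1}(R)+O(\eps)\in[-4,2].
\end{equation}
If $x_t^\omega\geq\beta_t/8+1$, then $R\geq\sigma(1)$ and the increment is negative. This preserves the upper bound. If $x_t^\omega\leq\beta_t/8-L$, then $R\leq\sigma(-\frac1{20})+\eps$ by~\eqref{eq:smooth} and the increment is positive. Otherwise $x_{t+1}^\omega\geq\beta_t/8-L-4\geq\beta_{t'}/20$. This preserves the lower bound.

\textbf{Two blocks that swap.} By~\eqref{eq:code}, and since $\frac14>\frac2{10}$, there are two blocks, accurate at both times, for which $(\theta_{k'},\theta_k)$ equals $(0,1)$ and $(1,0)$ respectively. Denote their coordinates $x_t^\omega$ by $X_t$ and $Y_t$. Accuracy gives $X_{t'}<Y_{t'}$ and $X_{t''}>(1+\frac h2)Y_{t''}$. Let $\tau$ be the last time in $[t',t'')$ at which $X_\tau\leq(1+\frac h2)Y_\tau$.

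Let $\tau<t<t''$. By~\eqref{eq:apriori}, $X_t-Y_t\geq h\beta_{t'}/40\geq2L+4$. So $z=(Y_t+L)/\beta_t$ lies in $[0,\frac18)$ and satisfies $X_t\geq\beta_tz+L$. Let $l$ be such that $z\in[z_l,z_{l+1})$. Eqs.~\eqref{eq:smooth} and~\eqref{eq:incr} give
$$
X_{t+1}-X_t\leq\gamma V_l+2\eta,\qquad Y_{t+1}-Y_t\geq V_l-2\eta\geq\tfrac1{20}.
$$
Hence $X_{t+1}-X_t\leq(\gamma+100\eta)(Y_{t+1}-Y_t)$, whatever the value of $\beta_t$. In other words,
$$
Q_t\coloneqq(\gamma+100\eta)Y_t-X_t
$$
is nondecreasing on $[\tau+1,t'']$. At the left end, \eqref{eq:incr} and~\eqref{eq:apriori} give $Q_{\tau+1}\geq Q_\tau-10\geq hY_\tau/2-10\geq h\beta_{t'}/50$. At the right end, accuracy gives $Q_{t''}\leq100\eta y_k\beta_{t''}+3L\leq8\eta\beta_{t''}$. This proves the first claim.

In particular $\beta_{t''}\geq4\beta_{t'}$, so $Y_{t''}-Y_{t'}\geq\beta_{t''}/20-\beta_{t'}/10\geq\beta_{t''}/40$. The second claim then follows from~\eqref{eq:incr}.
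\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:cost}(ii)]
Choose one visit to each $k$ and sort these visits in time. Apply Lem.~\ref{lem:visit} to the first one and Lem.~\ref{lem:inertia} to each consecutive pair. This gives $T\geq\frac{\bar\beta}{80}\big(\frac h{400\eta}\big)^{N-1}$. We conclude with $h/\eta=1/(6000N\sqrt\eps)$ and $\log M\geq\frac12\log m$.
\end{proof}

\begin{remark}[The entropic path]
The proof uses only two properties of a visit: $\beta_t\geq\bar\beta$ and $\Vert r_t-r^{\alpha^{(k)}}\Vert_1\leq\sqrt{2\eps}$. Both hold if $\beta_t\geq8\log(mn)/\eps$ and $r_t$ is within $\ell_1$-distance $\sqrt{\eps/2}$ of the first marginal of the entropic proxy with parameters $(\alpha^{(k)},\beta_t)$, since this proxy then has gap at most $\eps/4$. So following the entropic path at low temperature obeys the same lower bound, even if only first marginals are compared.
\end{remark}

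\section{Avoiding the exponential cost by reheating}\label{sec:reheating}
The obstruction above is the memory held in $\varphi_t$. One iteration at high temperature erases it, which amounts to a restart.

\begin{proposition}[Reheating]\label{prop:reheat}
Let $\eps\leq\frac14$. If the schedule is allowed to decrease, the iterations~\eqref{eq:AS} produce $\eps$-solutions at any $N$ given parameters within $O(N\log(m)/\eps)$ steps, and at every $\alpha\in[1,2]$ within $O(\eps^{-3/2}\log m)$ steps.
\end{proposition}
\begin{proof}
Let $\ell=\lceil100\log(m)/\eps\rceil$. Concatenate the sequences $(1+k\alpha)_{0\leq k\leq\ell}$ for the $N$ values of $\alpha$. The proof of Thm.~\ref{thm:tracking}(i) uses the initialization only through $\osc{\varphi_1}\leq\beta_0$. By Lem.~\ref{lem:step}(a), this bound holds at the start of each piece. Each piece therefore ends with a gap of at most $256/\ell^2+24\log(m)/\ell\leq\eps$. For the whole interval, use a grid as in the proof of Thm.~\ref{thm:cost}.
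\end{proof}

\section{The symmetric variant}\label{sec:sym}
We now turn to the algorithm for which path computation was suggested in \citet[Sec.~5]{chizat}. In logarithmic variables, it starts from $f_0=0$ and $g_0=0$ and iterates
\begin{equation}\label{eq:symalg}
f_{t+1}=\tfrac12f_t+\tfrac12\log\big(p\oslash(e^{-\beta_tc}e^{g_t})\big),\qquad g_{t+1}=\tfrac12g_t+\tfrac12\log\big(q\oslash((e^{-\beta_tc})^\top e^{f_t})\big).
\end{equation}
Its output $\pi_t$ is $\tilde\pi_t=e^{f_t\oplus g_t-\beta_tc}$ divided by its total mass. The associated problem is to minimize $F_\alpha^\sym(\pi)=F_\alpha(\pi)+\KL(\pi^\top\ones|q)$ over all probability matrices, and now $\alpha_t=2(\beta_t-\beta_{t-1})$. Define $\gap^\sym$ and $\mathcal T^\sym$ accordingly.

\begin{theorem}[Cost of the unbalanced path]\label{thm:sym}
For small $\eps$, every problem satisfies $\mathcal T^\sym([1,2],\eps)\leq\log(mn)e^{O(1/\sqrt\eps)}$. Some problem with $O(1/\sqrt\eps)$ rows and $O(1/\eps)$ columns satisfies $\mathcal T^\sym([1,2],\eps)\geq e^{\Omega(1/\sqrt\eps)}$.
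\end{theorem}

The columns now have a memory of their own, so the scalar recursion of Section~\ref{sec:cost} is lost. We use instead pairs of rows that are identical except for slightly different masses. Their potentials can only drift apart slowly, while the path asks them to separate and meet again many times.

\begin{proof}[Proof of the upper bound]
Let $\eta=\sqrt\eps/7$, $t_{-1}=0$ and $t_l=2^l\lceil16(1+\log(mn))/\eps\rceil$ for $0\le l\leq\lceil1/\eta\rceil$. Take $\beta_0=1$ and $\alpha_t=2-l\eta$ for $t_{l-1}<t\leq t_l$. Given $\alpha\in[1,2]$, choose $l$ with $|2-l\eta-\alpha|\leq\eta$, and take $\pi^*$ from Lem.~\ref{lem:gap}. That lemma and Young's inequality give
$$
F^\sym_{\alpha_t}(\pi_t)-F^\sym_{\alpha_t}(\pi^*)\geq\tfrac14\gap_\alpha^\sym(\pi_t)-\tfrac12(\alpha_t-\alpha)^2 .
$$
By Lem.~\ref{lem:step}(b), the left-hand sides for $t\leq t_l$ sum to at most $2\KL(\pi^*|\pi_0)\leq2(1+\log(mn))$. Also, $\sum_{t\leq t_l}(\alpha_t-\alpha)^2\leq t_l\eta^2\sum_{j\geq0}2^{-j}(j+1)^2=12t_l\eta^2$. So the average of $\gap_\alpha^\sym(\pi_t)$ over $t\leq t_l$ is at most $\eps/2+24\eta^2\leq\eps$.
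\end{proof}

\begin{proof}[Proof of the lower bound]
Let $\kappa\leq1/2000$ and $\xi$ be sufficiently small universal constants, chosen in this order. The constants implicit in $O$, $\Omega$ and $\Theta$ do not depend on them until the last line of the proof. Let $h=\sqrt\eps/\xi^2$ and $N=\lfloor\kappa/h\rfloor$, and take $B$ and $\theta$ as in~\eqref{eq:code}.

\textbf{The instance.} The rows are a \emph{hub} $0$, of mass $p_0$, and $2B$ \emph{leaves} $(\omega,-)$ and $(\omega,+)$, of masses $P/(2B)$ and $e^hP/(2B)$. We impose $p_0/P=9e^{3/4}$, so that $p_0\geq0.94$ and $P\leq0.05$. Each leaf $\ell=(\omega,\pm)$ owns columns $(\ell,j)$ of mass $\mu_j/(2B)$, for $0\leq j\leq J\coloneqq2N+1$, where
$$
\mu_0=\tfrac9{10},\qquad\mu_j=\tfrac1{10}(e^{-(j-1)h}-e^{-jh})\quad(1\leq j\leq2N),\qquad\mu_J=\tfrac1{10}e^{-2Nh}.
$$
Column $(\ell,j)$ has cost $0$ to its owner, cost $1$ to the other leaves, and cost $d_j^\omega$ to the hub. With $y_k=\frac12+kh$, these last costs are
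$$
d^\omega_{2k}=y_k\quad(0\leq k\leq N),\qquad d^\omega_{2k-1}=y_k-\theta_k^\omega h/20\quad(1\leq k\leq N),\qquad d_J^\omega=1 .
$$

\textbf{The $k$-th point of the path.} Fix $1\leq k\leq N$. Let $w_\ell=d^\omega_{2k}$ for $\ell=(\omega,-)$ and $w_\ell=d^\omega_{2k-1}$ for $\ell=(\omega,+)$. Set $u_0=0$, $u_\ell=-w_\ell$ and $v_{\ell,j}=\min\{d_j^\omega,w_\ell\}$. Then $s=c-u\oplus v\geq0$. In column $(\ell,j)$, it vanishes at the owner if $d_j^\omega\geq w_\ell$, and at the hub if $d_j^\omega\leq w_\ell$. All its other entries are at least $h/20$; we call them \emph{off-support}.

Given $\alpha\in[1,2]$, let each leaf take its own columns in decreasing order of $j$, up to a total $\mu$-mass $Q_\ell$, and leave the rest to the hub, where
$$
Q_{\omega,-}=\tfrac1{10}e^{-(2k-1/2)h},\qquad Q_{\omega,+}=Q_{\omega,-}\,e^{(1-\alpha\theta_k^\omega/10)h}.
$$
This splits column $2k$ of $(\omega,-)$ and column $2k-1$ of $(\omega,+)$, each in proportions between $\frac14$ and $\frac34$. Let $\pi^*$ be the plan with these proportions and with second marginal proportional to $q\odot e^{-\alpha v}$. Then $\langle s,\pi^*\rangle=0$.

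Up to a common factor, leaf $\ell$ has mass $Q_\ell e^{-\alpha w_\ell}/(2B)$ in $\pi^*$, and the hub has mass $H(\alpha)=\frac9{10}e^{-\alpha/2}+O(\kappa)$. By construction, $Q_\ell e^{-2\alpha w_\ell}/p_\ell$ is the same for all leaves. So $\pi^*\ones$ is proportional to $p\odot e^{-\alpha u}$ as soon as
$$
p_0/P=H(\alpha)e^{2\alpha y_k}/Q_{\omega,-}.
$$
The right-hand side is continuous in $\alpha$ and equals $9e^{\alpha/2}(1+O(\kappa))$. This equation thus has a solution $\alpha^{(k)}\in[1,2]$, at which Lem.~\ref{lem:gap} applies to $(u,v,\pi^*)$.

\textbf{State at a visit.} Let $\pi_t$ be an $\eps$-solution at $\alpha^{(k)}$, and drop the index $t$. Its two marginals are within $\sqrt{2\eps}$ of those of $\pi^*$, and its off-support mass is at most $20\eps/h$. All these errors are $O(\xi^2h)$. Hence, for at least $9B/10$ indices $\omega$, the part of these errors located in the rows $(\omega,\pm)$ or in the columns they own is at most $\xi h/B$. We call such indices accurate.

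Let $\ell$ be a leaf with an accurate index, and consider its columns with $d_j^\omega=w_\ell$. In $\pi^*$, the leaf and the hub each hold a total mass $\Theta(h/B)$ in these columns. Up to off-support mass, the leaf's part equals its row sum minus the sums of its columns with $d_j^\omega>w_\ell$, and the hub holds the remainder. So in $\pi$ both parts differ from those in $\pi^*$ by $O(\xi h/B)$. Their ratio is $e^{f[\ell]-f[0]+\beta w_\ell}$, whence
\begin{equation}\label{eq:pin}
f[0]-f[\ell]=\beta w_\ell+O(1).
\end{equation}
In column $2k-2$ of the leaf $(\omega,-)$, the ratio of the leaf's entry to the hub's entry is then $e^{-\beta h+O(1)}$. The former is off-support and the latter is $\Omega(h/B)$, so this ratio is $O(\xi)$. Hence
\begin{equation}\label{eq:cold}
\beta h\geq\log(1/\xi)-O(1)\geq1 .
\end{equation}
Finally, each column owned by $(\omega,\pm)$ has its mass in $\pi^*$ up to a factor $2$. So the $j$-th columns of these two leaves have comparable masses, and
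\begin{equation}\label{eq:pincol}
|g[\omega,+,j]-g[\omega,-,j]|\leq|f[\omega,+]-f[\omega,-]|+O(1).
\end{equation}

\textbf{Visits are far apart.} Let $t'\leq t''$ be visits to $k'$ and $k\neq k'$. By~\eqref{eq:code}, some $\omega$ that is accurate at both times has $(\theta^\omega_{k'},\theta_k^\omega)=(0,1)$. Exchanging the leaves $(\omega,\pm)$ together with their columns preserves $c$ and $q$, and changes $\log p$ by at most $h$. Let $D_t$ be the $\ell_\infty$-distance between $(f_t,g_t)$ and its image under this exchange. The update~\eqref{eq:symalg} is nonexpansive in $\ell_\infty$, so $D_{t+1}\leq D_t+h/2$. By~\eqref{eq:pin} and~\eqref{eq:pincol}, $D_{t'}=O(1)$ and $D_{t''}\geq\beta_{t''}h/20-O(1)$. With~\eqref{eq:cold}, we obtain
\begin{equation}\label{eq:apart}
t''-t'\geq\beta_{t''}/20 .
\end{equation}

\textbf{Waiting forces cooling.} Adding a constant to $f_{t'}$ only shifts the later potentials by constants, so we may assume that $\tilde\pi_{t'}$ has mass $1$. Later on, the mass of $\tilde\pi_t$ is at most $1$. Indeed, $\tilde\pi_{t+1}[i,j]\leq\tilde\pi_t[i,j]\big(p_i/(\tilde\pi_t\ones)_i\big)^{1/2}\big(q_j/(\tilde\pi_t^\top\ones)_j\big)^{1/2}$, and the Cauchy--Schwarz inequality applies. It follows that $f_{t+1}[0]\geq f_t[0]+\frac12\log p_0$ for $t\geq t'$.

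Let $\bar p=e^hP/(2B)$, $\bar q=\mu_J/(2B)$ and $\nu=\frac12\log(3\bar p\bar q/4)$. Define
$$
U_t=\max_{\text{leaves }\ell}\max\{f_t[\ell],\,\nu-g_t[\ell,J]\},\qquad\bar U_t=\max\{U_t,\,f_t[0]-\beta_t+2\}.
$$
In the update of $f_t[\ell]$, keep only the term of column $(\ell,J)$. In the update of $g_t[\ell,J]$, the sum over rows is at most $e^{\bar U_t}(1+2Be^{-\beta_t}+e^{-2})\leq\frac43e^{\bar U_t}$, by~\eqref{eq:cold}. This gives
$$
f_{t+1}[\ell]\leq U_t+\tfrac12(\log\bar p-\nu),\qquad\nu-g_{t+1}[\ell,J]\leq\bar U_t+\tfrac12\Big(\nu+\log\frac4{3\bar q}\Big).
$$
Both added constants equal $\frac14\log(4\bar p/(3\bar q))$, and $\bar p/\bar q\leq0.51$. Since $p_0\geq0.94$, the difference $Y_t=f_t[0]-U_t$ satisfies
\begin{equation}\label{eq:clock}
Y_{t+1}\geq\min\{Y_t,\beta_t-2\}+\tfrac1{20},\qquad t\geq t' .
\end{equation}

By~\eqref{eq:pin}, $Y_{t''}\leq(\frac12+\kappa)\beta_{t''}+O(1)$. To bound $Y_{t'}$, note that the columns $(\ell,0)$ and $(\ell,J)$ have mass $\Omega(1/B)=\Omega(h)$ in $\pi^*$, which dominates the total error $O(\xi^2h)$. So for \emph{every} leaf, at time $t'$, the hub holds more than half of column $(\ell,0)$ and the leaf holds a mass $\Omega(h)$ in column $(\ell,J)$. These two facts give $f_{t'}[\ell]\leq f_{t'}[0]-\beta_{t'}/2$ and $-g_{t'}[\ell,J]\leq f_{t'}[\ell]+O(\log\frac1h)$. As $\nu\leq0$, we get $Y_{t'}\geq\beta_{t'}/2-O(\log\frac1h)$. Iterating~\eqref{eq:clock} and using~\eqref{eq:apart},
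$$
\min\Big\{\frac{\beta_{t'}}2+\frac{\beta_{t''}}{400},\ \beta_{t'}\Big\}\leq\Big(\frac12+\kappa\Big)\beta_{t''}+O\Big(\log\frac1h\Big).
$$
Since $\kappa\leq1/2000$ and $\beta_{t''}\geq1/h$, this implies $\beta_{t'}\leq(1-\frac1{300})\beta_{t''}$ for small $\eps$.

Now sort visits to $1,\dots,N$ in time. The last one has $\beta\geq e^{(N-1)/300}/h$. By~\eqref{eq:apart}, it occurs after $e^{\Omega(N)}=e^{\Omega(1/\sqrt\eps)}$ iterations.
\end{proof}

\section{Conclusion}
Annealed Sinkhorn does follow its regularization path, with an error governed by the lag $\beta_t/t-\alpha_t$. No nondecreasing schedule turns this into an efficient worst-case method for computing the path: accuracy $\eps$ takes $\exp(\Theta(1/\sqrt\eps))$ iterations, for the standard and the symmetric algorithm alike.

Our lower bounds concern the iterates themselves, on instances that depend on $\eps$, and we have not optimized their constants. They leave room for good behavior on typical data at moderate accuracy. We do not know whether post-processing the iterates, for instance by averaging, can avoid the exponential cost.

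\begin{thebibliography}{99}
\bibitem[Ali et~al.(2019)]{ali} A.~Ali, J.~Z. Kolter and R.~J. Tibshirani. A continuous-time view of early stopping for least squares regression. \emph{AISTATS}, 2019.
\bibitem[Aubin-Frankowski et~al.(2022)]{aubin} P.-C. Aubin-Frankowski, A.~Korba and F.~L\'eger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. \emph{NeurIPS}, 2022.
\bibitem[Chapel et~al.(2021)]{chapel} L.~Chapel, R.~Flamary, H.~Wu, C.~F\'evotte and G.~Gasso. Unbalanced optimal transport through non-negative penalized linear regression. \emph{NeurIPS}, 2021.
\bibitem[Chin and Schiffer(2026)]{chin} S.~J.~K. Chin and M.~Schiffer. Annealed Sinkhorn with momentum: certified unregularized optimal transport in linear memory. arXiv:2609.33814, 2026.
\bibitem[Chizat(2024)]{chizat} L.~Chizat. Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing. arXiv:2408.11620, 2024.
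\bibitem[Dvurechensky et~al.(2018)]{dvurechensky} P.~Dvurechensky, A.~Gasnikov and A.~Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. \emph{ICML}, 2018.
\bibitem[Giesen et~al.(2012)]{giesen} J.~Giesen, J.~Mueller, S.~Laue and S.~Swiercy. Approximating concavely parameterized optimization problems. \emph{NeurIPS}, 2012.
\bibitem[Liero et~al.(2018)]{liero} M.~Liero, A.~Mielke and G.~Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Inventiones Mathematicae}, 211, 2018.
\bibitem[Lipinski and Buze(2026)]{lipinski} D.~Lipinski and M.~Buze. Convergence of potential-preserving annealed Sinkhorn algorithm. arXiv:2611.30984, 2026.
\bibitem[Mairal and Yu(2012)]{mairal} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. \emph{ICML}, 2012.
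\bibitem[Pham et~al.(2020)]{pham} K.~Pham, K.~Le, N.~Ho, T.~Pham and H.~Bui. On unbalanced optimal transport: an analysis of Sinkhorn algorithm. \emph{ICML}, 2020.
\bibitem[Shapley(1964)]{shapley} L.~S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}, Princeton University Press, 1964.
\bibitem[Suggala et~al.(2018)]{suggala} A.~Suggala, A.~Prasad and P.~Ravikumar. Connecting optimization and regularization paths. \emph{NeurIPS}, 2018.
\bibitem[Wang(2026)]{wang} G.~Wang. Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665, 2026.
\end{thebibliography}

\appendix
\section{Background on relaxed OT and Sinkhorn's iterations}\label{app}
The two lemmas below are standard. We prove them in the form used above.

\begin{lemma}[Decomposition of the gap]\label{lem:gap}
Let $\alpha>0$. There exist $u\in\RR^m$, $v\in\RR^n$ and $\pi^*\in\Gamma(\ast,q)$ such that
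$$
\pi^*\ones=p\odot e^{-\alpha u},\qquad s\coloneqq c-u\oplus v\geq0,\qquad\langle s,\pi^*\rangle=0 .
$$
Any such triple satisfies $\osc u\leq1$ and, for all $\alpha'$ and all $\pi\in\Gamma(\ast,q)$,
\begin{equation}\label{eq:decomp}
F_{\alpha'}(\pi)-F_{\alpha'}(\pi^*)=\alpha'\langle s,\pi\rangle+\KL(\pi\ones|\pi^*\ones)+(\alpha'-\alpha)\langle u,\pi\ones-\pi^*\ones\rangle .
\end{equation}
In particular, $\pi^*$ solves~\eqref{eq:relaxed}, $r^\alpha=\pi^*\ones$, and $\gap_\alpha(\pi)=\alpha\langle s,\pi\rangle+\KL(\pi\ones|r^\alpha)$.

The same holds for $F^\sym$ on probability matrices, with the following changes. The two marginals of $\pi^*$ are required to be proportional to $p\odot e^{-\alpha u}$ and $q\odot e^{-\alpha v}$. We also have $\osc v\leq1$. The right-hand side of~\eqref{eq:decomp} gains the analogues of its last two terms for the second marginal.
\end{lemma}
\begin{proof}
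A minimizer $\pi^*$ exists by compactness. Its marginals are positive because $x\log x$ has slope $-\infty$ at $0$, and the three conditions are its KKT conditions. Conversely, assume these conditions. Each row $i$ has an entry with $s_{ij}=0$, so $u_{i'}-u_i\leq c_{i'j}-c_{ij}\leq1$ for all $i'$. Eq.~\eqref{eq:decomp} follows from $c=s+u\oplus v$ and from the fact that $\KL(r|p)+\alpha\langle u,r\rangle-\KL(r|\pi^*\ones)$ is constant over probability vectors $r$. In the symmetric case, the same arguments apply to the columns.
\end{proof}

Part (b) of the next lemma is the one-step inequality behind the mirror descent analysis of \citet{chizat}, which builds on \citet{aubin}.

\begin{lemma}[One iteration]\label{lem:step}
Consider any positive schedule.
\begin{itemize}
\item[(a)] A Sinkhorn iteration, acting on logarithmic row scalings, is nonexpansive for $\osc\cdot$. Moreover, $\osc{\varphi_{t+1}}\leq\beta_t$ for all $t\geq0$.
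\item[(b)] For $k\geq2$ and $\pi\in\Gamma(\ast,q)$, the iterates~\eqref{eq:AS} satisfy
$$F_{\alpha_k}(\pi_k)-F_{\alpha_k}(\pi)\leq\KL(\pi|\pi_{k-1})-\KL(\pi|\pi_k).$$
For $k\geq1$ and any probability matrix $\pi$, the iterates~\eqref{eq:symalg} satisfy the same inequality for $F^\sym$, with the right-hand side doubled.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The iteration preserves the entrywise order and commutes with the addition of constants. So it neither increases the maximum nor decreases the minimum of the difference between two inputs. The second claim follows from $\varphi_{t+1}=-\log(e^{-\beta_tc}b_t)$ and $0\leq c\leq1$.

(b) We have $\log(\pi_k\oslash\pi_{k-1})=-\alpha_kc+\log(p\oslash r_{k-1})\oplus w$ for some $w\in\RR^n$. Pairing this with $\pi-\pi_k$ shows that the right-hand side of the inequality exceeds the left-hand side by
$$
\KL(\pi_k|\pi_{k-1})-\KL(r_k|r_{k-1})+\KL(\pi\ones|r_{k-1}).
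$$
This is nonnegative by the data processing inequality. In the symmetric case, $2\log(\pi_k\oslash\pi_{k-1})$ equals $-\alpha_kc+\log(p\oslash(\pi_{k-1}\ones))\oplus\log(q\oslash(\pi_{k-1}^\top\ones))$ up to a constant. The same pairing gives one such nonnegative expression for each marginal.
\end{proof}

\end{document}
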